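# Nonconvex TV$^q$-Denoising at High Accuracy: PLS-Completeness and a Lower Bound for Descent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Newton method of Hintermüller and Wu for the Huberized isotropic TV$^q$-model converges globally and, under a second-order condition, locally superlinearly. We show that this cannot be improved to a running time polynomial in the input length and in $\log(1/\varepsilon)$, unless every problem in the local search class PLS is solvable in polynomial time. Fix any rational $q\in(0,1)$, a sufficiently small Huber parameter and a sufficiently small $H^1$-weight. Then it is PLS-complete to find an $\varepsilon$-stationary point that is no worse than a prescribed initial guess. This holds for pure denoising with constant fidelity weight and data in a fixed bounded range. Without any complexity assumption, we construct images of side length $O(n^2)$, with initial guesses, for which every method whose steps stay in the initial level set needs $2^n$ steps to reach a residual $\varepsilon=2^{-O(n)}$. Both lower bounds also hold without Huberization.

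## 1 Introduction

Penalizing the $q$-th power of the image gradient, $0<q<1$, preserves edges well but leads to a nonconvex problem. Hintermüller and Wu [9] smooth the penalty by a Huber function and apply a regularized semismooth Newton method with a line search. From any initial guess, their method decreases the objective and drives its gradient to zero [9, Theorem 3.7]. Convergence to a nondegenerate minimizer is superlinear [9, Theorem 3.10]. Their experiments suggest more: the iteration count hardly depends on the initial guess or on the resolution. This raises the question of a global bound that is polynomial in the image size and in $\log(1/\varepsilon)$, where $\varepsilon$ is the required residual.

Later solvers include iteratively reweighted methods [14], DC programming [13] and smoothing quadratic regularization [1]. For the last of these, $O(\varepsilon^{-2})$ iterations suffice to reach scaled $\varepsilon$-stationarity. The NP-hardness results for $\ell_q$-minimization [2, 6] concern global minimizers and encode the instance in a general matrix. For stationary points the relevant classes are PLS [12] and its subclass CLS. Computing KKT points on a box is CLS-complete for general smooth functions [4] and for general quadratics [5]. Hollender and Zampetakis [10] prove PLS-completeness for unconstrained smooth functions given by Turing machines. Jarre [11] shows that polygonal descent paths for Nesterov's Chebyshev–Rosenbrock function have exponentially many segments. In all these results the objective is designed freely. In denoising, the regularizer is fixed, local and translation invariant, and the data only contribute a linear term. We are not aware of a published lower bound for computing stationary points in this setting.

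We show that a bounded linear term suffices. Our main construction, Theorem 4.4, reproduces any quartic lattice energy with nearest-neighbor quadratic couplings at the bottom of a TV$^q$-denoising functional. It uses the isotropy of the model to build a small patch whose global minimizer is degenerate. Many such patches are joined by thin wires with adjustable transmission. From this we obtain PLS-completeness and an unconditional bound on the number of descent steps. Both concern a prescribed initial guess and an exponentially small tolerance.

Several tools are borrowed. Simulating a circuit by penalties is central to [5]. Building a crossing from three additions is classical, see [7]. Effective couplings through stiff auxiliary variables resemble the gadgets of [15], and decay estimates for inverses of sparse matrices are standard, see [3]. The winding valley in Section 5 is Nesterov's, and we count segments in the spirit of [11].

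Section 2 states the results. Section 3 reduces general smooth problems to a lattice energy, and Section 4 embeds that energy into the TV$^q$-model. Section 5 completes the proofs and discusses particular solvers.

## 2 TV$^q$ denoising model and main results

Let $\Omega\subset\mathbb Z^2$ be a rectangle. We put $u=0$ outside $\Omega$ and $(\nabla u)_{ij}=(u_{i+1,j}-u_{ij},\,u_{i,j+1}-u_{ij})$. The objective is
$$f(u)=\sum_{p\in\Omega}\Big(\frac\mu2|(\nabla u)_p|^2+\psi((\nabla u)_p)+\frac12(u_p-z_p)^2\Big),\qquad \psi(\xi)=\alpha\varphi_\gamma(|\xi|),\tag{1}$$
where
$$\varphi_\gamma(s)=\begin{cases}\frac1q s^q-(\frac1q-\frac12)\gamma^q,&s\ge\gamma,\\ \frac12\gamma^{q-2}s^2,&0\le s<\gamma.\end{cases}$$
This is problem (4) of [9] with $K=I$, $\lambda\equiv1$ and unit mesh width. A mesh width $\omega$ replaces $(\mu,\alpha,\gamma)$ by $(\mu\omega^{-2},\alpha\omega^{-q},\gamma\omega)$.

For $\gamma=0$ we recover the unsmoothed model. In that case $\nabla f(u)$ denotes the gradient at $u$ of the restriction of $f$ to the subspace $\{w:(\nabla w)_p=0\text{ whenever }(\nabla u)_p=0\}$. It vanishes at every local minimizer.

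An *instance* is a triple $(F,w^0,\varepsilon)$ consisting of a function, an initial guess and a tolerance. Its *level set* is $\{F\le F(w^0)+\varepsilon\}$. A *solution* is a point of the level set with $\|\nabla F\|\le\varepsilon$.

Throughout, $q\in(0,1)$ and $\alpha>0$ are arbitrary fixed rationals. Section 4 provides positive constants $\gamma_0(q,\alpha)$, $\mu_0(q,\alpha,\gamma)$ and $Z(q,\alpha,\gamma)$. We call a rational pair $(\gamma,\mu)$ *admissible* if $0\le\gamma\le\gamma_0$ and $0\le\mu\le\mu_0$.

**Theorem 2.1** (PLS-completeness). *Fix an admissible pair. Given $\Omega$, rational $z,u^0\in[-Z,Z]^\Omega$ and $\varepsilon>0$ in binary, it is PLS-hard to compute a solution of $(f,u^0,\varepsilon)$. If $\gamma>0$, the problem is PLS-complete, and it remains so if $f(u)\le f(u^0)$ is required.*

**Theorem 2.2** (Long descent paths). *Fix an admissible pair. There is $C$ such that for every $n\ge1$ there are a rectangle $\Omega$ with sides at most $Cn^2$, images $z,u^0\in[-Z,Z]^\Omega$ and $\varepsilon\ge2^{-Cn}$ with the following properties.*

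1. *Every polygonal path from $u^0$ to a solution of $(f,u^0,\varepsilon)$ within the level set has at least $2^n$ segments.*
2. *If $\gamma>0$, then $f$ is smooth near the level set, and its Hessian is positive definite at every local minimizer in that set.*

By the second statement, the lower bound holds even when the second-order hypothesis of [9, Theorem 3.10] is satisfied. The size of $Z$ is a matter of units: multiplying $u,z,\gamma$ by $c$ and $\alpha$ by $c^{2-q}$ multiplies $f$ by $c^2$.

We say that an instance *lifts* another if there is an affine map $\Pi$ that sends the initial guess to the initial guess, the level set into the level set, and solutions to solutions. This relation is transitive. Our intermediate constructions use real numbers that can be approximated to $k$ bits in time polynomial in $k$ and the input length. They are rounded at the end.

## 3 Reduction to a lattice energy

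### 3.1 Polynomial programs

A *program* of length $n$ in $x\in\mathbb R^d$, $d\le2$, is a list of affine forms $\ell_1,\dots,\ell_{n+1}$. It computes
$$y_j(x)=\ell_j(x,y_1(x),\dots,y_{j-1}(x))^2\quad(1\le j\le n),\qquad P(x)=\ell_{n+1}(x,y(x)).$$
It has *height* $H\ge2$ if $H$ bounds the $\ell_1$-norm of the coefficients of each form, and also each $y_j(x)$ for $\|x\|\le2$. Products are available through $4ab=(a+b)^2-(a-b)^2$.

**Lemma 3.1.** *Let $g:\mathbb R^2\to[0,1]$ have a $\Lambda$-Lipschitz gradient, $\Lambda\ge1$, and let $g$ and $\nabla g$ be given by polynomial-time machines. One can construct in polynomial time a program of height $2^{\rm poly}$ with $|P-g|+\|\nabla P-\nabla g\|\le1/8$ for $\|x\|\le2$.*

*Proof.* Let $S_k:[0,1]\to[0,1]$ be the $k$-th iterate of $\tau\mapsto3\tau^2-2\tau^3$, so that $|S_k'|\le(3/2)^k$. Each iteration multiplies the distance to $1/2$ by at least $11/8$ while that distance is at most $1/4$. Afterwards the iterates converge quadratically to $0$ or $1$, where the derivative vanishes. Hence, with $k=O(\log(1/w)+\log\log(1/\eta))$, the function $S_k$ is $\eta$-close in $C^1$ to the step function on $\{|\tau-1/2|\ge w\}$.

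Let $h=2^{-n}$ and $N=2^{n+3}$. Below, "poly" means polynomial in $n$ and the input length. For $r\in\{0,1\}^2$ and each coordinate $i$, put $\tau=(x_i+3)/h+r_i/2\in(0,N)$ and compute
$$b_j=S_k\Big(\frac12+\frac{\tau-2^j-\sum_{l>j}2^lb_l}{2N}\Big),\qquad j=n+2,\dots,0.$$
The arguments always lie in $[0,1]$. Call $x$ *$r$-good* if both values of $\tau$ have distance at least $1/8$ from $\mathbb Z$. Take $w=1/(32N)$ and $\eta\le1/(16N)$. By induction, at $r$-good points the $b_j$ are $\eta$-close to the binary digits of $\lfloor\tau\rfloor$, and $|db_j/d\tau|\le\eta$.

These digits determine a grid point within $O(h)$ of $x$. A Boolean circuit of polynomial size computes the coefficients of the first-order Taylor polynomial of $g$ at that point to accuracy $h^2$. Evaluate the circuit on the $b_j$, using $1-ab$ for NAND. Values remain in $[0,1]$, and each gate at most doubles the bounds on errors and derivatives. With $\eta=2^{-\rm poly}$ we obtain a polynomial $A_r$ such that
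$$|A_r-g|\le C\Lambda h^2,\qquad\|\nabla A_r-\nabla g\|\le C\Lambda h$$
at $r$-good points. On the whole disc, both quantities are at most some $D=2^{\rm poly}$.

Let $T_M$ be the Chebyshev polynomial of degree $M=2^{2n+10}$, computed by iterating $2\tau^2-1$. Put $c(x_i)=T_M(\tilde\pi x_i/(hM))^2$, where $\tilde\pi$ is rational and $|\tilde\pi-\pi|\le h/1000$. Since $T_M(\tau)=\cos(M\arcsin\tau)$, we have $|c-\cos^2(\pi x_i/h)|\le1/20$ and $|c'|\le C/h$.

Put $\omega_1=S_{k'}\circ c$ and $\omega_0=1-\omega_1$, where $k'$ corresponds to $w=1/4$ and $\eta=h^2/D$. Then $(3/2)^{k'}\le{\rm poly}$. The four weights $\omega_{r_1}(x_1)\omega_{r_2}(x_2)$ sum to one and have gradients at most ${\rm poly}/h$. If $x$ is not $r$-good, the weight with index $r$ and its gradient are at most ${\rm poly}\cdot h/D$. Thus
$$P=\sum_r\omega_{r_1}(x_1)\,\omega_{r_2}(x_2)\,A_r$$
has $C^1$-error at most $\Lambda h\cdot{\rm poly}$. This is below $1/8$ for some $n$ linear in the input length. All intermediate values are bounded by $2^{\rm poly}$. □

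### 3.2 Quartic energies

A *ridge quartic* is a function
$$F(w)={\rm const}+\sum_{i=1}^I\pi_i(\ell_i(w)),\qquad\pi_i(\tau)=a_i\tau^4+b_i\tau^2.$$
Here each $\pi_i$ has positive leading coefficient, the $\ell_i$ are affine, and every coordinate of $w$ is one of the $\ell_i$. A *lattice quartic* has variables indexed by a rectangle in $\mathbb Z^2$ and has the form
$$\Phi(X)={\rm const}+\sum_s(a_sX_s^4+b_sX_s^2+c_sX_s)+\sum_{s\sim s'}J_{ss'}X_sX_{s'},\qquad a_s>0,\tag{2}$$
where the last sum runs over pairs of nearest neighbors. An instance of either kind has *height* $H\ge2$ if $H$ bounds the number of terms, all coefficients, the reciprocals of the leading coefficients, the norm of the initial guess, and $1/\varepsilon$.

**Lemma 3.2.** *Let a program have length $n$ and height $H$. Put $G(x)=\|x\|^2+P(x)^2$, and let $G(x^0)\le1$. Then $(G,x^0,1)$ is lifted, through $(x,y)\mapsto x$, by a ridge quartic instance with $O(n)$ terms and height $H^{O(n)}$. On its level set, $\|y-y(x)\|\le1/8$.*

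*Proof.* For a large $M$, let $\varepsilon=1/M$, $w^0=(x^0,y(x^0))$ and
$$F(x,y)=\|x\|^2+\ell_{n+1}^2+\frac{\|y\|^2}M+M\sum_{j=1}^n\big(\ell_j^2-y_j+M^{-4}y_j^2\big)^2.$$
The $j$-th bracket equals $a^2+b^2-M^4/4$ with $a=\ell_j$ and $b=M^{-2}y_j-M^2/2$. The identity
$$6(a^2+b^2)^2=4a^4+4b^4+(a+b)^4+(a-b)^4$$
shows that $F$ is a ridge quartic.

Define $Y(x,r)$ recursively by $Y_j=\ell_j(x,Y)^2+r_j$. By induction over $j$ there is $\Theta=H^{O(n)}$ that bounds $Y$ and its first two derivatives for $\|x\|\le2$ and $\|r\|\le1/\Theta$. Let $M$ be a sufficiently large fixed power of $\Theta$. Then $F(w^0)+\varepsilon\le G(x^0)+1/2<2$.

On the level set we therefore have $\|x\|^2\le2$ and $\|y\|^2\le2M$. Consequently the residuals $r_j=y_j-\ell_j^2$ satisfy $\|r\|\le2M^{-1/2}$. Since $y=Y(x,r)$, we get $\|y-y(x)\|\le2\Theta M^{-1/2}\le1/8$ and
$$G(x)\le F(x,y)+\Theta^{O(1)}M^{-1/2}\le G(x^0)+1.$$

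Now differentiate $F(x,Y(x,r))$ in $x$ with $r$ fixed. The brackets equal $M^{-4}Y_j^2-r_j$, so the last two terms of $F$ contribute at most $\Theta^{O(1)}/M$. Hence
$$\|\nabla G(x)\|\le\Theta^{O(1)}\big(\|\nabla F(x,y)\|+M^{-1/2}\big),$$
which is at most $1$ at a solution. □

**Lemma 3.3.** *A ridge quartic instance with $I$ terms and height $H$ is lifted by a lattice quartic instance with sides at most $3I$ and height $H^{O(1)}$.*

*Proof.* We use one row of tiles for each form $\ell_i$ and one column for each variable $w_j$. A tile is a block of nine sites,
$$\begin{matrix}g_1&a&g_3\\ b&d&b'\\ g_2&a'&g_4\end{matrix}$$
Let $c$ be the coefficient of $w_j$ in $\ell_i$. The residuals of the tile are $g_4$ and the three pairs
$$\begin{aligned}&d-a-b,&&g_1-a+b;\\&a'-d+b,&&g_2-a'+b;\\&b'-d-(c-1)a,&&g_3-b'-(c-1)a.\end{aligned}$$
They vanish only if $a'=a$ and $b'=b+ca$. In the sum of the squares of each pair, the one product of non-neighbors cancels.

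Further residuals equate $a$ with the site $a'$ above it, and $b$ with the site $b'$ to its left. In the first column, $b$ is equated with the constant term of $\ell_i$. In the first row, the sites $a$ are free and define $w=\Pi X$.

The variables $w$ and the vector $r$ of all residuals form affine coordinates, and $X(w,r)$ has coefficients $H^{O(1)}$. For $r=0$, the last site $b'_i$ of row $i$ equals $\ell_i(w)$. Put
$$\Phi=\sum_i\pi_i(b_i')+M\|r\|^2+M^{-1}\sum_sX_s^4,\qquad X^0=X(w^0,0),$$
with tolerance $1/M$. This has the form (2).

Since $\pi_i\ge-H^{O(1)}$, on the level set we have $\|r\|\le H^{O(1)}M^{-1/2}$ and $|b_i'|\le H^{O(1)}$. The coordinates of $w$ are among the forms, so $\|X\|\le H^{O(1)}$. Comparing values and $w$-derivatives at $(w,r)$ and $(w,0)$ gives
$$F(w)\le F(w^0)+H^{O(1)}M^{-1/2},\qquad\|\nabla F(w)\|\le H^{O(1)}\big(\|\nabla\Phi\|+M^{-1/2}\big).$$
It remains to take for $M$ a large fixed power of $H$. □

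## 4 Lattice energies inside the TV$^q$-model

The gradient at $(i,j)$ depends on the *triangle* $T(i,j)=\{(i,j),(i+1,j),(i,j+1)\}$. For $|\xi|>\gamma$,
$$D^2\psi(\xi)=\alpha|\xi|^{q-4}\big(|\xi|^2I-(2-q)\xi\xi^\top\big).\tag{3}$$
Moreover, for $|\xi|>2\gamma$ and all $\eta$,
$$|\psi(\xi+\eta)-\psi(\xi)-D\psi(\xi)\eta|\le C|\xi|^{q-2}|\eta|^2.\tag{4}$$
For $|\eta|\le|\xi|/2$ this is Taylor's formula. Otherwise each of the three terms obeys the bound separately. Thus a triangle with a large gradient couples its pixels only weakly.

### 4.1 A cell with a degenerate global minimizer

The *cell* consists of $T(0,0)$ and the two *arms*
$$A_1=\bigcup_{i=1}^mT(i,0),\qquad A_2=\bigcup_{i=1}^mT(-i,1).$$
Each arm has $2m+1$ pixels. The *contacts* of the arms are $(1,0)$ and $(0,1)$, and $(0,0)$ is the *soft pixel*. Let $\hat z$ equal $\zeta$ at the soft pixel, $h$ on $A_1$ and $-h$ on $A_2$. Summing over the $2m+1$ triangles of the cell, put
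$$E(v)=\tfrac12\|v-\hat z\|^2+\sum_T\psi((\nabla v)_T).$$
For $\gamma=0$, all local statements in Sections 4.1 and 4.2 refer to the subspace of functions that are constant on each arm.

**Lemma 4.1** (Degenerate cell). *There are $m\ge2$ and $\gamma_0>0$ such that, for each $\gamma\in[0,\gamma_0]$, some data $(\zeta^*,h^*)$ have the following properties.*

1. *$E$ has a unique global minimizer $v^*$, which is constant on each arm if $\gamma=0$. Near $v^*$, $E$ is analytic and its Hessian in the arm variables is positive definite.*
2. *Let $V(x;\zeta,h)$ be the local minimum of $E$ over the arms when the soft pixel has value $x$, and let $x^*$ be the soft value of $v^*$. At $(x^*,\zeta^*,h^*)$,*
$$V'=V''=V'''=0,\qquad V''''>0,\qquad\partial_hV''\ne0.$$
3. *At that point, the derivative $e$ of the minimizing $v$ with respect to $x$ has no zero entry.*

*Proof.* *Step 1: the arms stay flat.* Let $v^\flat$ arise from $v$ by averaging over each arm. On an arm, the mean minus the contact value equals $\sum_i\langle c_i,(\nabla v)_{T_i}\rangle$, where $T_i$ is the $i$-th triangle of the arm and
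$$c_i=\frac{(2(m-i)+1,\ 1)}{2m+1}\ \text{ on }A_1,\qquad c_i=\frac{(-2(m-i+1),\ 1)}{2m+1}\ \text{ on }A_2.$$
Thus $|c_i|\le\kappa:=\sqrt{4m^2+1}/(2m+1)<1$. Averaging does not increase the fidelity term, and $|\cdot|^q$ is subadditive. The energy $E_0$ with $\gamma=0$ therefore satisfies
$$E_0(v)\ge E_0(v^\flat)+(1-\kappa^q)\frac\alpha q\sum_{\rm arms}|(\nabla v)_T|^q.$$
Also $0\le E_0-E\le(2m+1)\alpha\gamma^q/q$. Hence every global minimizer of $E$ has arm gradients at most $C_m\gamma$.

Let $\gamma>0$, and let $(\zeta,h)$ range over a bounded set. The cell has $4m+3$ pixels and is connected, so its gradient operator maps onto $\mathbb R^{4m+2}$. The Euler–Lagrange equation and $E(v)\le E(\hat z)$ thus bound every flux $D\psi((\nabla v)_T)$ of a global minimizer, independently of $\gamma$. A gradient of size between $\gamma/2$ and $C_m\gamma$ has flux at least $c_m\gamma^{q-1}$. So all arm gradients are below $\gamma/2$ once $\gamma\le\gamma(m)$. We arrange that $\gamma(m)\to0$.

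Let $\hat E\ge E$ be the energy in which $\psi$ is replaced on the arms by $\frac12\alpha\gamma^{q-2}|\cdot|^2$. For $\gamma=0$, let $\hat E$ be the restriction of $E$ to constant arms. We have shown that every global minimizer of $E$ minimizes $\hat E$, and that the two energies agree near it.

Let $G_i=(I+\alpha\gamma^{q-2}\nabla^\top\nabla)^{-1}$ on $A_i$. As the inverse of an irreducible M-matrix, it has positive entries. As $\gamma\to0$ it tends to the averaging operator, which is our $G_i$ for $\gamma=0$. Decreasing $\gamma(m)$, we may assume that its diagonal entry $g_i$ at the contact is at most $1/m$. Minimizing $\hat E$ for given soft value $x$ and contact values $b_1,b_2$ leaves
$$\frac{(x-\zeta)^2}2+\frac{(b_1-h)^2}{2g_1}+\frac{(b_2+h)^2}{2g_2}+\psi(b_1-x,\,b_2-x).\tag{5}$$

*Step 2: the limit $g_1=g_2=\gamma=0$.* Here $V=\frac12(x-\zeta)^2+\frac\alpha q(2x^2+2h^2)^{q/2}$, and
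$$V''=1+\alpha2^{q/2}(x^2+h^2)^{q/2-2}\big(h^2-(1-q)x^2\big),$$
$$V'''=\alpha2^{q/2}(2-q)\,x\,(x^2+h^2)^{q/2-3}\big((1-q)x^2-3h^2\big).$$
For $h>0$, the minimum of $V''$ is attained exactly at $x=\pm h\sqrt{3/(1-q)}$ and equals $1-Ch^{q-2}$ with $C>0$. Choose $h_0$ so that this minimum is zero. Let $x_0$ be the positive minimum point, and choose $\zeta_0$ with $V'(x_0)=0$.

Then $V$ is strictly convex, $V''(x_0)=V'''(x_0)=0$ and $V''''(x_0)>0$. Since $V''-1$ is homogeneous of degree $q-2$ in $(x,h)$, we also have $h_0\partial_hV''=2-q$. Hence $(V',V'',V''')$ has an invertible Jacobian with respect to $(\zeta,h,x)$. By (3), the flux $p=D\psi(\xi)$ at $\xi=(h-x,-h-x)$ satisfies
$$\partial_xp_{1,2}=2\alpha h_0|\xi|^{q-4}\big(2h_0\mp(2-q)x_0\big)\ne0,\tag{6}$$
because $3(2-q)^2/(1-q)\ge12$.

*Step 3: large $m$.* Stationarity of (5) in $b$ reads
$$p=D\psi(h-x-g_1p_1,\ -h-x-g_2p_2).$$
This determines $p$ locally as an analytic function of $(x,h,g)$ near $(x_0,h_0,0)$, and $V'=x-\zeta-p_1-p_2$. For small $g$, the implicit function theorem gives $(\zeta^*,h^*,x^*)$ as in statement 2, converging to $(\zeta_0,h_0,x_0)$ as $g\to0$.

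Let $m\to\infty$ with $\gamma\le\gamma(m)$. By the strict convexity in Step 2, all global minimizers of (5) with these data converge to $(x_0,h_0,-h_0)$. For large $m$ they therefore solve $V'=0$ in a fixed interval on which $V''''>0$. The triple zero $x^*$ is the only zero there, which proves uniqueness. The Hessian in the arm variables is positive definite because the $1/g_i$ dominate $D^2\psi$. Finally, on $A_i$ the vector $e$ is $-\partial_xp_i$ times a column of $G_i$, so statement 3 follows from (6). □

### 4.2 An array of cells and wires

Fix $m$ and $\gamma$ as in Lemma 4.1. Let $L$ be a large multiple of $4$. For each site $s$ of a lattice rectangle, place a cell at
$$s_1(L+2m+1,\,-1)+s_2(-m-2,\,L+2).$$
Neighboring cells are joined by *wires*. In the coordinates of cell $s$, the wire to $s+(1,0)$ consists of the triangles $T(m+1+j,0)$, and the wire to $s+(0,1)$ consists of the triangles $T(-2,2+j)$, where $0\le j<L$. Each wire has a straight *spine* $p_0,\dots,p_L$ whose ends lie in the two cells. Its $j$-th triangle consists of $p_j$, $p_{j+1}$ and a *side pixel*.

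Cells and wires form the *network*. Near a cell, the network is contained in
$$\{j=0,\,i\ge0\}\cup\{j=1\}\cup\{j=2,\,i\le-1\}\cup\{j\ge3,\,i\in\{-2,-1\}\}\cup\{j\le-1,\,i\in\{m,m+1\}\}.$$
Hence no further triangle lies entirely in the network. We call all further triangles *weak*. Let $\Omega$ contain the network with a margin.

Give a step between two pixels of a cell triangle length $0$, and a step within a wire triangle length $1$. The resulting network distance is at most $C_1\|p-p'\|_1$, with $C_1$ depending only on $m$. Give a step within a weak triangle an integer length $\nu\ge\max(6,4C_1)$, and let $d$ be the resulting path distance on $\Omega$. A run of weak steps between network pixels is at least twice as long as their network distance. So $d$ agrees with that distance on the network. In particular, $d(s,s')=L\|s-s'\|_1$ for cells.

Let $R$ be a large integer, put $t=R^{q-2}$, and let $\mu\le\mu_0:=t^\nu$. We define a background image $B$ as follows.

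- On cells, $B=0$.
- At $p_j$ and at the $j$-th side pixel, $B=0$ for even $j$ and $B=R$ for odd $j$. The exception is the side pixel $j=L/2$, where $B=-\theta R$. Each wire has its own parameter $\theta\in[0,1]$.
- Off the network, $B_{ij}=(1+((i-j)\bmod3))R^\nu$.

Thus $|\nabla B|\ge R$ on wire triangles and $|\nabla B|\ge R^\nu/3$ on weak triangles.

Give cell $s$ the data $(\zeta_s,h_s)$, and extend $\hat z$ by zero. Let $p_B=D\psi(\nabla B)+\mu\nabla B$ on wire and weak triangles, and $p_B=0$ on cell triangles. With $z=B+\nabla^\top p_B+\hat z$, the function $f(B+v)$ equals, up to a constant,
$$F(v)=\sum_sE(v_s;\zeta_s,h_s)+\frac12\sum_{p\notin\rm cells}v_p^2+Q(v).\tag{7}$$
Here $Q$ is $\frac\mu2\|\nabla v\|^2$ plus the remainders in (4), with $\xi=\nabla B$ and $\eta=\nabla v$, summed over wire and weak triangles.

In what follows, $C$, $c$, $r$ and the constants in $O(\cdot)$ are independent of $t$, $L$, $\theta$ and the size of the array. We shall fix $t$ sufficiently small. The symbol $O^*(\cdot)$ allows additional factors $(HL)^{O(1)}$, possibly depending on $t$, where $H$ bounds the number of cells.

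On bounded complex sets, $Q$ is analytic and $\|\nabla Q\|_\infty=O(t)$. We apply the contraction principle in the maximum norm to the stationarity equations of the non-soft pixels. On a complex polydisc
$$U=\{|x_s-x^*|<r,\ |h_s-h^*|<r\ \text{ for all }s\}$$
they have an analytic solution $v(x)$ with soft values $x$, within $O(t)$ of the solution for $Q=0$. Put $W(x)=F(v(x))$, and denote its $x$-derivatives by subscripts. Up to a constant, $\zeta$ enters $W$ only through $-\sum_s\zeta_sx_s$. After reducing $r$, Cauchy's estimates allow us to differentiate the following bounds in $(x,h)$.

**Lemma 4.2** (Decay). *With $\rho=Ct$, the following estimates hold on $U$:*
$$W_s=V'(x_s;\zeta_s,h_s)+O(t),\qquad|W_{ss'}|\le C\rho^{L\|s-s'\|_1},\qquad\partial_\theta W_s=O^*(\rho^{L/2}).$$
*If $s\sim s'$ and $\theta$ belongs to a wire other than the one joining them, then $\partial_\theta W_{ss'}=O^*(\rho^{3L/2})$.*

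*Proof.* The first estimate follows from the construction of $v(x)$.

The Hessian $A$ of $F$ is a block diagonal matrix plus $D^2Q$. On the non-soft variables the blocks have bounded inverses. By (3), $D^2Q$ has boundedly many entries per row, of size $O(t)$ across wire steps and $O(t^\nu)$ across weak steps. Expand the inverse of the non-soft part of $A$ in a Neumann series. The paths of length $k$ from a given pixel contribute at most $C(Ct)^k$. So the inverse has entries $O(\rho^{d(p,p')})$. The vectors $e_s=\partial v/\partial x_s$ accordingly satisfy $|e_s(p)|\le C\rho^{d(s,p)}$, and the Schur complement $(W_{ss'})$ satisfies the second estimate.

Let $\bar p$ be the side pixel carrying $\theta$. The same bound shows that $\partial_\theta v$ and $dA/d\theta$ are $O^*(\rho^{d(p,\bar p)})$ at $p$. This gives the third estimate.

Finally, $Ae_s$ is supported on soft pixels, where $\partial_\theta e_{s'}$ vanishes. Hence $\partial_\theta W_{ss'}=e_s^\top(dA/d\theta)e_{s'}$. For every $p$,
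$$d(s,p)+d(s',p)+d(\bar p,p)\ge\tfrac12\big(d(s,s')+d(s,\bar p)+d(s',\bar p)\big)\ge\tfrac32L-O(1),$$
which gives the last estimate. □

The path contributions have mixed signs, so a lower bound on the transmission of a wire needs a separate argument.

**Lemma 4.3** (Transmission). *Let $(x,h)$ be real and within $O(t)$ of $(x^*,h^*)$, and let $s\sim s'$. For the values $\theta=0$ and $\theta=1$ on their wire, $W_{ss'}$ has opposite signs and modulus at least $(ct)^L$.*

*Proof.* Give the two soft pixels the indices $0$ and $L$, and give $p_1,\dots,p_{L-1}$ the indices $1,\dots,L-1$. Freeze the other soft pixels, and let $S$ be the Schur complement of $A$ on these $L+1$ pixels. As $t\to0$, uniformly in $L$,
$$S_{jj}=1+o(1)\quad(0<j<L),\qquad S_{j-1,j}=t\,(c_j+o(1)).$$
By (3), $c_j=\alpha(1-q)$, with two exceptions. At each end of the wire, this value is multiplied by an entry of $e$, which is nonzero by Lemma 4.1. In the middle triangle, $c_j=-\alpha2^{q/2-1}$ if $\theta=1$.

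We claim that
$$|S_{jk}|\le C(Ct)^{3|j-k|/2}\qquad\text{for }|j-k|\ge2.\tag{8}$$
The entry $S_{jk}$ is a sum over paths from $j$ to $k$ with no indexed pixel in their interior. In such a path, replace each run of weak steps by a shortest network path, which is at most half as long. If the result goes around through other wires, its length is at least $3L$. Otherwise it crosses all $|j-k|$ intermediate wire triangles. In that case the original path contains a weak step, and it has no step in any of these triangles except the first and the last. Its length is therefore at least $\max(\nu,\,2|j-k|-2)\ge3|j-k|/2$. This proves (8).

Let $w_0=1$, and let $w_1,\dots,w_{L-1}$ solve $\sum_{k<L}S_{jk}w_k=0$ for $0<j<L$. Define
$$w_L=-\sum_{k<L}S_{Lk}w_k=-W_{ss'},\qquad\omega_j=\frac{w_j}{\prod_{i\le j}(-tc_i)},\qquad M_j=\max_k4^{-|j-k|}|\omega_k|.$$
For small $t$, these equations and the estimates on $S$ give
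$$|\omega_j-\omega_{j-1}|\le M_j/16\qquad(1\le j\le L).$$

Suppose that the maximum defining $M_j$ is attained at some $k\ne j$. Then $M_k=|\omega_k|>0$, and $M_l\le4|\omega_k|$ for the neighbors $l$ of $k$. So the neighbor in the direction of $j$ has $|\omega_l|\ge\frac34|\omega_k|$, which contradicts maximality. Thus $M_j=|\omega_j|$ for all $j$. It follows that $\omega_j\ge\omega_{j-1}/2>0$, and hence $\omega_L\ge2^{-L}$. Exactly one $c_i$ changes sign with $\theta$, which proves the lemma. □

### 4.3 The embedding

**Theorem 4.4** (Embedding). *Fix an admissible pair. A lattice quartic instance with sides at most $k$ and height $H$ is lifted by an instance $(f,u^0,\varepsilon)$ in which $\Omega$ has sides $O(k\log H)$, the images $z,u^0\in[-Z,Z]^\Omega$ are rational, and $\varepsilon=H^{-O(1)}$. The construction takes polynomial time.*

*The lifting property persists under small perturbations of $z$. For $\gamma>0$, all the perturbed level sets lie in one open set on which $f$ is smooth.*

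*Proof.* Fix $t$ so small that some rational $\delta_1\in(0,1)$ satisfies $\rho^{10/9}\le\delta_1^2\le ct$, with $c$ from Lemma 4.3. Put $\delta=\delta_1^L$, so that $\rho^L\le\delta^{1.8}$. Taking $L$ to be a large multiple of $\log H$ makes each quantity $O^*(\delta^{0.7})$ below smaller than any required fixed power of $1/H$.

*Step 1: choice of the data.* By Lemmas 4.1 and 4.2, the map $(x,h)\mapsto(W_{ss},W_{sss})_s$ is an $O(t)$-perturbation in $C^1$ of a product of identical local diffeomorphisms. It has a local inverse near $0$ that is uniformly Lipschitz in the maximum norm.

First set all $\theta=0$ and solve $W_{ss}=W_{sss}=0$. At the resulting point, the numbers $W_{ssss}/24$ lie between two positive constants. Rescale the variables and the values of $\Phi$ so that these numbers are its coefficients $a_s$, and so that $|J_{ss'}|\le1$. The height remains $H^{O(1)}$. We drop the constant in (2).

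Keep this point, and treat each wire with the other parameters set to zero. By Lemma 4.3 and bisection, we find a $\theta$ for the wire with $|W_{ss'}-\delta^2J_{ss'}|\le\delta^3$. Now use all these values of $\theta$ simultaneously, and determine $(\bar x,h,\zeta)$ by
$$W_s=\delta^3c_s,\qquad W_{ss}=2\delta^2b_s,\qquad W_{sss}=0.$$
This defines $z$. Its entries are bounded by a constant, since $R$ is fixed.

By Lemma 4.2, the point $(x,h)$ has moved by $O^*(\delta^{0.9})$. Hence, at $\bar x$,
$$W_{ssss}=24a_s+O^*(\delta^{0.9}),\qquad W_{ss'}=\delta^2J_{ss'}+O^*(\delta^{2.7})\quad(s\ne s'),$$
where $J_{ss'}=0$ for non-neighbors. On $U$, the mixed derivatives of orders three and four are $O(\delta^{1.8})$, and the fifth derivatives are bounded. Taylor's formula gives
$$\delta^{-4}\big(W(\bar x+\delta X)-W(\bar x)\big)=\Phi(X)+O^*(\delta^{0.7})\quad\text{in }C^1,\quad\text{for }\|X\|=O^*(1).\tag{9}$$

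At real points $\bar x+\xi$ of $U$ we have $W_{ssss}\ge c$, and $W_{ss'}=O^*(\delta^2+\delta^{1.8}\|\xi\|)$ for $s\neq s'$. With Young's inequality this yields
$$W(\bar x+\xi)-W(\bar x)\ge c\sum_s\xi_s^4-O^*(\delta^4).\tag{10}$$
Put $\bar v=v(\bar x)$, $u^0=B+v(\bar x+\delta X^0)$ and $\varepsilon=\delta^5$. Let $\Pi u=(x-\bar x)/\delta$, where $x$ lists the soft values of $u$.

*Step 2: local estimates.* Let $\|v-\bar v\|_\infty\le r/2$, and let $x$ be the soft values of $v$. If $\gamma=0$, assume first that $v$ is constant on the arms. Uniform strong convexity in the non-soft variables gives
$$F(v)\ge W(x),\qquad\|\nabla W(x)\|\le\|\nabla F(v)\|+C\|v-v(x)\|\le C\|\nabla F(v)\|.\tag{11}$$

Now let $\gamma=0$ and $w=v-v^\flat\ne0$. For $0<\tau\le1$,
$$\frac d{d\tau}F(v^\flat+\tau w)\ge\sum_{\rm arms}\big(\alpha|(\nabla w)_T|^q-C|(\nabla w)_T|\big)\ge\|w\|,$$
provided that $r$ was chosen small. Hence $F(v)\ge F(v^\flat)\ge W(x)$. Also $\|\nabla f(B+v)\|\ge1$, because $w$ lies in the subspace used to define this gradient. So $B+v$ is not a solution.

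*Step 3: global confinement.* Call each cell, and each pixel outside the cells, a *block*. For an arbitrary $w$, linearizing $Q$ at $\bar v$ in (7) gives
$$F(\bar v+w)-F(\bar v)=\sum_{{\rm blocks}\ b}D_b(w_b)+\sum_TD_T(w).$$
The linear part of $Q$ is included in the $D_b$, and $|D_T(w)|\le Ct|(\nabla w)_T|^2$ by (4).

Call a block *bad* if $\|w_b\|_\infty>r/2$. The linear part of $Q$ has coefficients $O(t)$. The data and $\bar v$ are within $O(t)$ of their values for isolated blocks. Since $v^*$ is the unique global minimizer of $E$, and $E$ grows quadratically, we get $D_b(w_b)\ge c\|w_b\|^2$ on bad blocks for small $t$.

Let $w'$ equal $w$ on the other blocks and zero on the bad ones. Only triangles that meet a bad block are affected by this change. On such a triangle, the gradients of $w$ and $w'$ are bounded by a constant times the largest $\|w_b\|$ among the bad blocks it meets. Therefore
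$$F(\bar v+w)\ge F(\bar v+w')+(c-Ct)\sum_{b\ \rm bad}\|w_b\|^2.$$
By Step 2 and (10), $F(\bar v+w')\ge F(\bar v)-O^*(\delta^4)$. So a point with $F(\bar v+w)\le F(\bar v)+O^*(\delta^4)$ has no bad block.

*Step 4: conclusion.* Let $f(u)\le f(u^0)+2\varepsilon$. By (9) and Step 3, Step 2 applies to $u-B$. Then (10) gives $\|\Pi u\|=O^*(1)$, and (9) gives
$$\Phi(\Pi u)\le\Phi(X^0)+O^*(\delta^{0.7}).$$
If also $\|\nabla f(u)\|\le2\varepsilon$, then (9) and (11) give $\|\nabla\Phi(\Pi u)\|=O^*(\delta^{0.7})$. Thus we have a lift, with room to spare.

The level sets have radius $O^*(1)$, because $f\ge\frac12\|u-z\|^2$. Perturbations of $z$ and $u^0$ of size $\delta^{6/q}$ are therefore absorbed by the factor $2$ above and by a negligible translation of $\Pi$. This permits rounding and proves the last two assertions. We choose $Z$ larger than the resulting constant bound on $z$ and $u^0$.

All equations were solved by bisection or by uniform contractions, started from fixed rational approximations of the cell constants. Derivatives of the analytic functions involved can be approximated by difference quotients. Hence the construction takes polynomial time. □

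## 5 Lower bounds for TV$^q$ solvers

We use the following result [10, Theorem 3.1]. *Given $\varepsilon_0,b,\Lambda>0$ and polynomial-time machines for a function $g_0:\mathbb R^2\to\mathbb R$ and its gradient, it is PLS-hard to find a point with $\|\nabla g_0\|\le\varepsilon_0$. This holds under the promise that $|g_0|\le b$ and that $\nabla g_0$ is $\Lambda$-Lipschitz.*

*Proof of Theorem 2.1.* Let $\sigma=168b/\varepsilon_0$ and $g(x)=\frac12+g_0(\sigma x)/(4b)$. Take $P$ from Lemma 3.1. Then $1/8\le P\le7/8$ for $\|x\|\le2$, so $G=\|x\|^2+P^2$ satisfies $G(0)\le1$.

A solution of $(G,0,1)$ has $\|x\|\le2$ and $\|2x+2P\nabla P\|\le1$. Hence $\|\nabla P\|\le20$, $\|\nabla g\|\le21$ and $\|\nabla g_0(\sigma x)\|\le\varepsilon_0/2$. Lemmas 3.2 and 3.3 and Theorem 4.4 lift $(G,0,1)$ to a denoising instance in polynomial time. For any solution $u$ of that instance, a sufficiently accurate rounding of $\sigma\Pi u$ solves the problem of [10]. This proves hardness.

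Membership for $\gamma>0$ follows by the usual gradient descent argument. The gradient of $f$ is Lipschitz with constant $\Lambda_f=1+8(\mu+\alpha\gamma^{q-2})$. Let $\Delta=\varepsilon^2/\Lambda_f$, and let $\tilde f$ be a rational approximation of $f$ with error at most $\Delta/100$. Take a sufficiently fine grid through $u^0$ in a box containing the level set. Its points have polynomial bit length.

The feasible points are $u^0$ and the grid points with $\tilde f(u)\le\tilde f(u^0)-\Delta/8$. All of them satisfy $f(u)\le f(u^0)$. The cost is $\tilde f$, and the neighbor of $u$ is the rounding of $u-\nabla f(u)/\Lambda_f$, if that point is feasible. If $\|\nabla f(u)\|>\varepsilon$, this step lowers $f$ by at least $\Delta/4$, so it is feasible and lowers the cost. Every local optimum is therefore a solution with $f(u)\le f(u^0)$. □

*Proof of Theorem 2.2.* Consider the program with $c_0=x/2$, $y_j=c_{j-1}^2$ and $c_j=2y_j-1$ for $j\le n+5$, and with output $P=0$. It has constant height, and $G(x)=x^2$. Lift $(G,1,1)$ by Lemmas 3.2 and 3.3 and Theorem 4.4. The lattice has sides $O(n)$ and height $2^{O(n)}$. This gives the stated bounds on $\Omega$ and $\varepsilon$.

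Both $x$ and $c=2y_{n+5}-1$ are affine functions of $u$. On the level set,
$$|c-T_{2^{n+5}}(x/2)|\le1/4.$$
Along a path from $u^0$ to a solution, $x$ moves from $1$ to a value at most $1/2$. For $x\in[1/2,1]$, the Chebyshev polynomial alternates between $1$ and $-1$ at no fewer than
$$2^{n+5}\,\frac{\arccos(1/4)-\pi/3}\pi-1\ \ge\ 2^n+1$$
points. At the first times when $x$ reaches these points, the signs of $c$ alternate. An affine function changes sign at most once on a segment, which proves statement 1.

For $\gamma>0$, the map $u\mapsto\nabla f(u)+z$ does not depend on $z$ and is smooth on the open set from Theorem 4.4. By Sard's theorem we may perturb $z$ to a regular value of this map. All stationary points in the level set are then nondegenerate, which proves statement 2. □

The experiments in [9] stop after a fixed relative reduction of the residual. This does not avoid the difficulty.

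**Corollary 5.1** (Halving the residual). *Fix an admissible pair with $\gamma>0$. Suppose that a polynomial-time algorithm maps all rational $z\in[-Z,Z]^\Omega$ and $u$ to a point $u'$ with $f(u')\le f(u)$ and $\|\nabla f(u')\|\le\frac12\|\nabla f(u)\|$. Then every problem in PLS is solvable in polynomial time.*

*Proof.* Apply the algorithm $O(\log(|\Omega|/\varepsilon))$ times, starting from $u^0$. After each call, round to a fixed polynomial number of bits. The accumulated rounding errors in the objective and in the residual can be kept below $\varepsilon/2$. The result is a solution of $(f,u^0,\varepsilon)$, and Theorem 2.1 applies. □

Theorem 2.1 covers Algorithm 3.6 of [9], with any line search that decreases $f$. Theorem 2.2 covers every method for which the segments $[u^k,u^{k+1}]$ stay in the level set. This holds whenever each step decreases a convex majorant of $f$ that touches $f$ at $u^k$. Examples are DC algorithms applied to $f$, and reweighted least squares, which is the case $r=0$ of equation (9) in [9].

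Theorem 2.2 also covers Algorithm 3.6 if its line search does not pass the first local minimum on the search ray. A Wolfe–Powell step of this kind always exists, namely the first step length at which the curvature condition holds. Line searches that jump over a ridge are subject only to the conditional bound.

For $\gamma>0$, gradient descent needs $O(|\Omega|\varepsilon^{-2})$ steps on bounded data. Theorem 2.2 forces $\varepsilon^{-1/C}$ steps on images of size polylogarithmic in $1/\varepsilon$. For methods that stay in the level set, the worst-case dependence on $1/\varepsilon$ is thus polynomial, and only the exponent can be improved. In contrast, for $q=1$ and $\gamma>0$, the Huberized convex model treated in [8] is strongly convex, and $O(\log(|\Omega|/\varepsilon))$ gradient steps suffice.

## 6 Conclusion

For every rational $q\in(0,1)$ and sufficiently small $\gamma$ and $\mu$, isotropic TV$^q$-denoising of bounded data can encode arbitrary local search problems. The fast local convergence established in [9] therefore has no global polynomial-time counterpart, unless all of PLS is tractable. The difficulty needs neither a blurring operator nor a varying fidelity weight. It is also not caused by the Huber kink, since for $\gamma>0$ the objective is analytic on the relevant level sets.

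The examples use exponentially small tolerances and a prescribed initial guess, and the constants $\gamma_0$, $\mu_0$ and $Z$ are not explicit. They do not contradict the good performance observed on ordinary images. We leave open whether similar bounds hold for the initial guess $u^0=z$, and whether they survive random noise in the data.
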